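\documentclass[12pt]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip,amsmath,amsthm,amssymb,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand*\E{\mathbb{E}}
\renewcommand*\P{\mathbb{P}}
\newcommand*\R{\mathbb{R}}
\newcommand*\Z{\mathbb{Z}}
\newcommand*\La{\Lambda}
\newcommand*\om{\omega}
\newcommand*\ep{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\logit}{logit}

\begin{document}

\title[Concentration in a stationary random potential]{%
A polynomial concentration inequality for discrete height functions
in a stationary random potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

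\begin{abstract}
We consider graph homomorphisms from a finite region $R\subset\Z^m$ to $\Z$,
with fixed boundary values, weighted by a stationary random potential on the
heights. For $m\ge3$ we prove that the annealed probability of deviating by
$t$ from the quenched mean, anywhere in $R$, is at most $|R|/t^{m+1}$ up to
logarithmic factors. For $m=2$ we lose a further factor $\diam(R)/t$.
Examples with bounded ergodic potentials attain the order $|R|/t^{m+1}$.
Hence for $m\ge3$ our bound is optimal up to logarithms, and the Gaussian
bound previously stated for this model does not hold.
\end{abstract}

\maketitle

\section{Introduction}

A large random surface with prescribed boundary values is expected to stay
close to its mean. For uniformly random discrete Lipschitz surfaces, the
martingale argument of Cohn, Elkies and Propp~\cite{CEP96} makes this precise:
in a region of size $n$, the height at a point has Gaussian tails on the scale
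$\sqrt n$. Large deviations principles are proved in~\cite{She05,LT20}, and
much finer bounds are known for particular dimensions and boundary values
(e.g.~\cite{Pel17,DHLRR22,AGP26}). In all of these models the weight of a
surface is unchanged when the surface is shifted vertically.

The model studied here lacks that symmetry. Its configurations are graph
homomorphisms from $R\subset\Z^m$ to $\Z$, and each edge of $R$ receives a
random weight that depends on its height. The weights are shift invariant in
law only. Krieger, Menz and Tassy~\cite{KMT25} proved a homogenized
variational principle for this model. The only concentration inequality for it
that we know of is Krieger's \cite[Theorem~8]{Kri21}. For a bounded,
stationary, ergodic potential and $\diam(R)\le An$, it asserts that
\begin{equation}\label{e_old}
 \mu\circ\P\Bigl(\max_{v\in R}|h(v)-E_\mu h(v)|\ge c\sqrt n\Bigr)
 \le 2|R|e^{-nc^2/A},
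\end{equation}
where $\mu$ is the quenched measure and $\mu\circ\P$ the annealed one.
We show that \eqref{e_old} is false, even with $e^{-c^2/A}$ in place of
$e^{-nc^2/A}$, and we determine what should replace it.

Our main result is Theorem~\ref{t_main}. For $m\ge3$, every region, all
boundary values and every stationary potential, it gives
\[
 \mu\circ\P\Bigl(\max_{v\in R}|h(v)-E_\mu h(v)|\ge t\Bigr)
 \le C\,\frac{|R|\log^{m+4}|R|}{t^{m+1}},
\]
with $C$ depending only on $m$. No ergodicity, boundedness or integrability is
needed. Theorem~\ref{t_sharp} shows that this is optimal up to the logarithm,
already within the hypotheses of~\cite{Kri21}. Thus for $m\ge3$ the worst-case
size of the largest deviation is $|R|^{1/(m+1)}$, up to logarithms. For $m=2$
our upper bound has an extra factor $n/t$, where $n=\diam(R)$. In every
dimension $m\ge2$ we bound the deviation at a given vertex by
$(n^2\log n)^{1/3}$ in probability.

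The polynomial tail is caused by exceptional potentials. For $m\ge2$ and large
$n$, we show that a deviation $\ep n$ has quenched probability at most
$e^{-\delta n}$, outside a set of potentials of probability $C_\ep\delta$.
If the potential is i.i.d.\ with a regular density and the boundary values
oscillate by at most $n$, Theorem~\ref{t_iid} improves this to
$\exp(-\delta n^{m-1/2})$. That exponent is a factor $\sqrt n$ short of the
volume order asked for in \cite[Remark~9]{Kri21}.

Our strategy is to use horizontal translations, which preserve the weights for
each fixed potential. We lower and raise the boundary values by $2s$, and
compare translates of the two resulting measures by Sheffield's cluster
swapping~\cite{She05}. (Comparing a surface with its translates is a classical
idea for minimizers; see e.g.~\cite{CL01}.) Suppose that at some vertex the
two laws of the height overlap on a long interval. Then, at most heights in
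this interval, the conditional mean slope changes slowly with the position. In
any coordinate plane we can therefore walk far along a straight line before
the overlap is lost. We prove this with a Markov chain that has the same
one-point marginals as the surface, in the spirit of~\cite{Gyo86}, and an
estimate of Carne--Varopoulos type~\cite{Car85,Var85}. So an overlap that
survives a large shift $s$ occupies a large volume. Stationarity limits the
expected volume of overlap that can disappear as $s$ increases, and the
theorem follows.

Section~\ref{s_defs} describes the model. Section~\ref{s_conc} states and
proves the concentration inequality, Section~\ref{s_sharp} contains the
examples, and Section~\ref{s_iid} treats independent potentials.

\section{Definitions}\label{s_defs}

The model is that of \cite{KMT25,Kri21}. We write $|x|$ for the $\ell^1$ norm
on $\Z^m$ and $B(x,r)=\{y\in\Z^m:|y-x|\le r\}$. The parity of $x$ is that of
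$|x|$. Throughout, $R\subset\Z^m$ is a finite connected induced subgraph of
the nearest-neighbor lattice, $n=\diam(R)=\max_{x,y\in R}|x-y|$, and
$\partial R$ is the set of vertices of $R$ with a neighbor outside $R$. Note
that $n<|R|\le(n+1)^m$. Positive constants $c,C$ depend only on $m$ unless we
say otherwise.

\begin{definition}[Height function]
A \emph{height function} is a map $h:R\to\Z$ such that $h(x)$ has the parity
of $x$, and $|h(x)-h(y)|=1$ for adjacent $x,y$. The set of height functions
equal to $b$ on $\partial R$ is denoted $M(R;b)$, and is always assumed
nonempty. For an edge $e=\{x,y\}$ we put $h(e)=\frac12(h(x)+h(y))$.
\end{definition}

Thus we identify the edges of $\Z$ with $\Z+\frac12$. By parity, $h(x)$ and
$h(y)$ are both nondecreasing functions of $h(e)$. Each $v\in R$ is joined to
$\partial R$ by a straight segment in $R$ of length at most $n/2$. So the
values $h(v)$, $h\in M(R;b)$, lie in an interval of length $n$.

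\begin{assumption}[Random potential]\label{a_om}
The potential $\om=(\om_\alpha)_{\alpha\in\Z+1/2}$ is real valued, and its law
$\P$ is invariant under the shift $(\tau_2\om)_\alpha=\om_{\alpha+2}$.
\end{assumption}

\begin{definition}[Quenched and annealed measures]
The Hamiltonian is $H(h,\om)=\sum_{e\in E(R)}\om_{h(e)}$. For $j\in\Z$, the
\emph{quenched measure} $\mu_j=\mu_j(\cdot,\om)$ is the probability measure on
$M(R;b+2j)$ proportional to $e^{H(h,\om)}$. We write $\mu=\mu_0$. The
\emph{annealed measure} is $\mu\circ\P=\E[\mu(\cdot,\om)]$.
\end{definition}

\begin{definition}[Quantiles and overlap]
For $\La>0$, $x\in R$, and integers $j$ and $s\ge0$, let
\begin{align*}
 U_j^\La(x)&=\max\{k\in\Z:\mu_j(h(x)\ge k)\ge e^{-\La}\},\\
 W_j^\La(x)&=\min\{k\in\Z:\mu_j(h(x)\le k)\ge e^{-\La}\},\\
 G_s^\La(x)&=U_{-s}^\La(x)-W_s^\La(x).
\end{align*}
\end{definition}

\begin{definition}[Step probabilities]
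Let $y\in R\setminus\partial R$ and $k\in\Z$, and let $d\in\Z^m$ be a unit
vector. Let $e=e(y,d,k)$ be the edge $\{y,y+d\}$ if $k$ has the parity of $y$,
and $\{y-d,y\}$ otherwise. When the conditioning event has positive
probability, put
\[
 a_j(y,d,k)=\mu_j\bigl(h(e)=k+\tfrac12\bigm| |h(e)-k|=\tfrac12\bigr).
\]
\end{definition}

This is the probability that $h$ steps up as $e$ is crossed in direction $d$,
given that it starts at height $k$. We write $\logit a=\log\frac a{1-a}$.

\section{The concentration inequality}\label{s_conc}

\begin{theorem}\label{t_main}
Let $m\ge2$, let $\om$ satisfy Assumption~\ref{a_om}, and let $1\le t\le n$.
Put
\[
 \Theta=\log^{m+3}(2n/t)\quad\text{if }m\ge3,\qquad
 \Theta=(n/t)\log^5(2n/t)\quad\text{if }m=2.
\]
Then
\begin{equation}\label{e_ann}
 \mu\circ\P\Bigl(\max_{v\in R}|h(v)-E_\mu h(v)|\ge t\Bigr)
 \le C\Theta\,\frac{|R|\log|R|}{t^{m+1}}.
\end{equation}
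More precisely, for every $\La\ge\log|R|$,
\begin{equation}\label{e_max}
 \P\Bigl(\mu\bigl(\max_{v\in R}|h(v)-E_\mu h(v)|\ge t\bigr)>e^{-\La}\Bigr)
 \le C\Theta\,\frac{\La|R|}{t^{m+1}},
\end{equation}
and for each $v\in R$,
\begin{equation}\label{e_pt}
 \P\Bigl(\mu\bigl(|h(v)-E_\mu h(v)|\ge t\bigr)>e^{-\La}\Bigr)
 \le C\,\frac{\La n^2}{t^3}.
\end{equation}
\end{theorem}

\begin{remark}
For $m=2$ and $|R|$ of order $n^2$, Theorems~\ref{t_main} and~\ref{t_sharp}
place the worst-case maximal deviation between $n^{2/3}$ and $n^{3/4}$, up to
logarithms. We do not close this gap. Nor do we claim that the scale $n^{2/3}$
in \eqref{e_pt} is optimal.
\end{remark}

The proof needs several preliminary results. Lemma~\ref{l_mono} strengthens
the monotonicity of \cite[Lemma~18]{CEP96} and \cite[Lemma~10]{Kri21} to an
ordering of likelihood ratios between translates. Lemma~\ref{l_quant} and
Corollary~\ref{c_comp} draw its consequences. Lemma~\ref{l_bd} is a
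one-dimensional estimate, and Lemma~\ref{l_ray} is the main step. Except in
Lemma~\ref{l_quant}(iii), these results hold for each fixed $\om$.

\begin{lemma}[Monotonicity]\label{l_mono}
Let $z\in\Z^m$ be even with $|z|\le2(j'-j)$, and let $\gamma$ be a shortest
lattice path from $0$ to $z$. Let $F$ be a vertex or an edge with
$F+\gamma\subset R$. Let $p$ be the law of $h(F)$ under $\mu_j$, and $p'$ the
law of $h(F+z)$ under $\mu_{j'}$. Then
\begin{equation}\label{e_lr}
 p(\alpha')\,p'(\alpha)\le p(\alpha)\,p'(\alpha')
 \qquad\text{for }\alpha\le\alpha'.
\end{equation}
In particular $p'$ stochastically dominates $p$.
\end{lemma}

\begin{proof}
Let $S=\{x:x+\gamma\subset R\}$. For $h\in M(R;b+2j)$ and $h'\in M(R;b+2j')$,
put $D(x)=h(x)-h'(x+z)$ on $S$. The values of $D$ are even and differ by at
most $2$ at adjacent vertices. If $x+\gamma$ meets $\partial R$, then comparing
with the boundary value there gives $D(x)\le|z|+2j-2j'\le0$. So if $D(x)>0$,
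then $x+\gamma$ avoids $\partial R$, and all neighbors of $x$ belong to $S$.

Suppose $h(F)=\alpha'>\alpha=h'(F+z)$. Then $D\ge0$ on $F$, and exactly one
component $Q$ of $\{D>0\}$ meets $F$. We have $D=0$ at every vertex outside
$Q$ that is adjacent to $Q$. Exchange $h(x)$ and $h'(x+z)$ for all $x\in Q$.
This yields two height functions with the original boundary values. It
exchanges $h(e)$ and $h'(e+z)$ for each edge $e$ meeting $Q$, and changes no
other edge value. Hence it preserves $H(h,\om)+H(h',\om)$, and it exchanges
$\alpha$ and $\alpha'$. The map is injective, since afterwards $Q$ is the
component of $\{D<0\}$ meeting $F$. Summing the weights gives \eqref{e_lr}.
Summing \eqref{e_lr} over $\alpha<k\le\alpha'$ gives the domination.
\end{proof}

\begin{lemma}\label{l_quant}
\leavevmode
\begin{enumerate}
\item[(i)] $G_s^\La$ is nonincreasing in $s$ and nondecreasing in $\La$.
If $G_s^\La(x)\ge2r\ge0$, then $B(x,r)\subset R$.
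\item[(ii)] If $|R|\ge2$, $\La\ge\log|R|$ and $G_0^{3\La}(v)<t-1$, then
$\mu(|h(v)-E_\mu h(v)|\ge t)\le e^{-\La}/|R|$.
\item[(iii)] Let $s\le s'$ and $N,r>0$. Consider the event that there are at
least $N$ vertices, at mutual distances at least $r$, where $G_s^\La\ge r$ and
$G_s^\La-G_{s'}^\La\ge r$. Its $\P$-probability is at most
$C(s'-s)|R|/(Nr^{m+1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity in $\La$ is clear, and monotonicity in $s$ is
Lemma~\ref{l_mono} with $z=0$. The quantiles $U_j^\La$ and $W_j^\La$ inherit
the parity, the Lipschitz bound and the boundary values of $h$, so they lie in
$M(R;b+2j)$. Thus $G_s^\La$ changes by at most $2$ across an edge and is
nonpositive on $\partial R$. This gives the inclusion.

(ii) The height $h(v)$ exceeds $U_0^{3\La}(v)$ with probability less than
$e^{-3\La}$, and by at most $n$. Hence $E_\mu h(v)\le U_0^{3\La}(v)+1$, and
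likewise $E_\mu h(v)\ge W_0^{3\La}(v)-1$. So
$|h(v)-E_\mu h(v)|\le G_0^{3\La}(v)+1$, except with probability at most
$2e^{-3\La}\le e^{-\La}/|R|$.

(iii) Since $H(h+2,\om)=H(h,\tau_2\om)$, we have
$U_{j+1}^\La(x,\om)=U_j^\La(x,\tau_2\om)+2$, and the same holds for $W$. These
variables are bounded. Therefore the nonnegative sum
$\sum_{x\in R}(G_s^\La-G_{s'}^\La)(x)$ has mean $4(s'-s)|R|$. On the event in
question, the summand is at least $r/2$ on at least $N$ disjoint balls of
radius $r/8$ in $R$. Apply Markov's inequality.
\end{proof}

\begin{corollary}\label{c_comp}
Let $s\ge1$ and $B(y,4s)\subset R$. Put $k_-=W_s^\La(y)$ and
$k_+=U_{-s}^\La(y)$.
\begin{enumerate}
\item[(i)] For $k_-<k<k_+$ and $|j|\le s$, the number $a_j(y,d,k)$ is defined,
lies in $(0,1)$, and is nondecreasing in $j$. If $|v-y|\le2s$, then
$a_{-s}(v,d,k)\le a_s(y,d,k)$ whenever the left side is defined. Moreover
\[
 \kappa(y,k):=\max_d\bigl(\logit a_s(y,d,k)-\logit a_{-s}(y,d,k)\bigr)
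 \quad\text{satisfies}\quad
 \sum_{k_-<k<k_+}\kappa(y,k)\le4m\La.
\]
\item[(ii)] If $k\in[k_-,k_+]$ has the parity of $y$, $|v-y|\le4s$ and
$|j|\le s$, then
\[
 \mu_{-s}(h(v)=k)\le e^{2\La}\mu_j(h(y)=k).
\]
\item[(iii)] There is $j$ with $|j|<s$ such that
$\mu_j(h(v)=k)\le e^{4\La/s}\mu_j(h(v')=k)$ for all neighbors $v,v'$ of $y$
and all $k_-<k<k_+$.
\end{enumerate}
\end{corollary}

\begin{proof}
By stochastic domination, for $|j|\le s$,
\begin{equation}\label{e_tails}
 \mu_j(h(y)\ge k_+)\ge e^{-\La}\qquad\text{and}\qquad
 \mu_j(h(y)\le k_-)\ge e^{-\La}.
\end{equation}

(i) Suppose $h\ge h'$ are distinct height functions with the same boundary
values. A vertex maximizing $h$ on $\{h>h'\}$ is a local maximum of $h$, so
$h$ can be lowered by $2$ there. Hence any two elements of $M(R;b+2j)$ are
joined, through their minimum, by single-vertex changes. Each change moves
$h(e)$ by at most $1$. So for an edge $e\ni y$, the support of the law $p_j$
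of $h(e)$ under $\mu_j$ is an interval of $\Z+\frac12$. By \eqref{e_tails} it
contains every $\alpha\in(k_-,k_+)$, and thus $a_j(y,d,k)\in(0,1)$.

Both comparisons are \eqref{e_lr} with $\alpha=k-\frac12$ and
$\alpha'=k+\frac12$. For the second, note that $e(v,d,k)$ and $e(y,d,k)$
differ by an even translation of length at most $2s+1\le4s$. Next, summing
\eqref{e_lr} over one of its two arguments and using \eqref{e_tails} gives
$e^{-\La}\le p_s(\alpha)/p_{-s}(\alpha)\le e^\La$ for $k_-<\alpha<k_+$. The
function $\log(p_s/p_{-s})$ is nondecreasing there, so its increments add up
to at most $2\La$. Finally, $\kappa(y,k)$ is its increment from $k-\frac12$ to
$k+\frac12$ for one of the $2m$ edges at $y$.

(ii) We may assume that $v$ has the parity of $y$. The same summations give
\[
 \mu_{-s}(h(v)=k)\le e^\La\mu_s(h(y)=k)\le e^{2\La}\mu_j(h(y)=k).
\]

(iii) Fix a neighbor $y'$ of $y$. For $|j|\le s$, the numbers
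$T_j^+=\mu_j(h(y')\ge k_+-1)$ and $T_j^-=\mu_j(h(y')\le k_-+1)$ lie in
$[e^{-\La},1]$. Let $|j|<s$, let $p$ be the law of $h(y')$ under $\mu_{j-1}$,
and let $p'$ be the law of $h(v)$ under $\mu_j$. Sum \eqref{e_lr} over each of
the two tails, and use that $p'$ is dominated by the law of $h(y')$ under
$\mu_{j+1}$. For $k_-<k<k_+$ this gives
\[
 \frac{T_{j+1}^-}{T_{j-1}^-}\,p(k)\le p'(k)
 \le\frac{T_{j+1}^+}{T_{j-1}^+}\,p(k).
\]
The outer terms do not depend on $v$. The product of
$T_{j+1}^+T_{j-1}^-/(T_{j-1}^+T_{j+1}^-)$ over $|j|<s$ telescopes to at most
$e^{4\La}$. So one of its $2s-1$ factors is at most $e^{4\La/s}$.
\end{proof}

The next lemma is a form of the Carne--Varopoulos bound \cite{Car85,Var85} for
birth-and-death chains. A direct proof is in Appendix~\ref{app}. For
$a=(a_k)_{k_0\le k<k_0+g}$ with entries in $(0,1)$, put
\[
 V(a)=\log a_{k_0}+\sum_{k_0<k<k_0+g}\logit a_k.
\]

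\begin{lemma}\label{l_bd}
For every $\zeta>0$ there is a nondecreasing function $\phi$ on the integers
$k\le k_0+g$ such that $\phi(k)=1$ for $k\le k_0$,
\[
 a_k\phi(k+1)+(1-a_k)\phi(k-1)=(1+\zeta)\phi(k)
 \qquad(k_0\le k<k_0+g),
\]
and $\phi(k_0+g)\ge\sqrt\zeta\,e^{-V(a)/2}(1+\sqrt\zeta)^{g-1}$.
\end{lemma}

We can now show that a long overlap persists along a line. This is where we
use $m\ge2$.

\begin{lemma}[Propagation of the overlap]\label{l_ray}
There is $C_0=C_0(m)$ with the following property. Let $\La\ge\log|R|$ and
$\La'=\La+\log|R|$. Let $s,g,L$ be positive integers with
\[
 s\le g\le Ls\qquad\text{and}\qquad C_0L^2s\La\le g^2.
\]
If $G_s^\La(x)\ge20g$, then each two-dimensional coordinate plane of $\Z^m$
contains a vector $z$ with $|z|=s$ such that
\[
 x+lz\in R\quad\text{and}\quad G_s^{\La'}(x+lz)\ge G_s^\La(x)-2g
 \qquad\text{for }l=0,\dots,L.
\]
\end{lemma}

\begin{proof}
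Lemma~\ref{l_quant}(i) gives $|R|>20g$, so $\La\ge1$. Taking $C_0\ge4$, we
have $2L\le g$ and $\log(Ls+1)\le2\La$. The constants $C$ below do not depend
on $C_0$. Write
\[
 k_+=U_{-s}^\La(x),\quad k_-=W_s^\La(x),\quad k_0=k_+-g,\quad
 U'=U_{-s}^{\La'},\quad W'=W_s^{\La'}.
\]

\emph{Step 1: choice of the direction.}
Take $j$ from Corollary~\ref{c_comp}(iii) at $x$, fix a neighbor $x'$ of $x$,
and put $\pi(k)=\mu_j(h(x)=k)+\mu_j(h(x')=k)$. By parity at most one summand
is nonzero. Since $e(x,d,k)=e(x,-d,k+1)$, computing the probability that this
edge has value $k+\frac12$ from each of its endpoints gives
\begin{equation}\label{e_rev}
 \pi(k)\,a_j(x,d,k)\le e^{4\La/s}\,\pi(k+1)\bigl(1-a_j(x,-d,k+1)\bigr)
 \qquad(k_-<k<k_+-1).
\end{equation}
Let $w$ range over the $\ell^1$ unit circle in the real span of the given
plane. Let $\nu_w$ be the law of a step that is the $i$-th basis vector times
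the sign of $w_i$, with probability $|w_i|$. For $k_0\le k<k_+$, put
$a_k^w=\sum_d\nu_w(d)\,a_j(x,d,k)$. Average \eqref{e_rev} over $\nu_w$ and
over $\nu_{-w}$, and multiply the results over $k_0\le k\le k_+-2$. We obtain
\begin{equation}\label{e_V}
 V(a^w)+V(a^{-w})\le8g\La/s-2\log\pi(k_0)\le8L\La-2\log\pi(k_0).
\end{equation}

There is a reflected system, obtained by negating $h$, $b$ and $j$ and
replacing $\om_\alpha$ by $\om_{-\alpha}$. Reflection exchanges the upper and
lower quantiles. Let $\hat a^w$ be the analogue of $a^w$ in that system. The
function $w\mapsto V(a^w)-V(a^{-w})$ is continuous and odd on a circle, so it
has a zero. Replacing this zero by its negative if necessary, we find $w$ with
\begin{equation}\label{e_w}
 V(a^w)\le V(a^{-w})\qquad\text{and}\qquad V(\hat a^w)\le V(\hat a^{-w}).
\end{equation}
A sum of $s$ independent $\nu_w$-steps takes at most $s+1$ values, all of norm
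$s$. Let $-z$ be a most likely one, and put $y_l=x+lz$.

We claim that $U'(y_l)>k_+-g$ and $W'(y_l)<k_-+g$ for $0\le l\le L$, which
proves the lemma. These inequalities hold for $l=0$. Whenever they hold at
$y_l$, Lemma~\ref{l_quant}(i) gives $B(y_l,9g)\subset R$, and in particular
$y_{l+1}\in R$. Suppose that they first fail at $l=q\le L$. From now on we use
only \eqref{e_w} about $w$, so by reflection we may assume $U'(y_q)\le k_0$.

\emph{Step 2: comparison of the step probabilities.}
Put $u_0=k_+$, and $u_l=u_{l-1}\wedge U'(y_l)$ for $1\le l<q$. If
$k_0\le k<u_l$, then $k$ lies strictly between $W'$ and $U'$ at each of
$y_0,\dots,y_l$. For $k_0\le k<k_+$ define
\[
 \eta_k=\sum_{l<q:\ k<u_l}\kappa(y_l,k).
\]
Corollary~\ref{c_comp}(i), with $\La'$ in place of $\La$, gives
$\sum_k\eta_k\le8mL\La$. For $l<q$, $|v-y_l|\le2s$ and $k_0\le k<u_l$, it also
gives
\[
 \logit a_{-s}(v,d,k)\le\logit a_s(y_l,d,k)
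 \le\logit a_{-s}(y_l,d,k)+\kappa(y_l,k).
\]
Repeat this to pass from $y_l$ to $y_{l-1}$, and so on down to $y_0=x$. The
result is
\[
 \logit a_{-s}(v,d,k)\le\logit a_{-s}(x,d,k)+\eta_k
 \le\logit a_j(x,d,k)+\eta_k.
\]
Define $\bar a_k$ by $\logit\bar a_k=\logit a_k^w+\eta_k$. For $\eta\ge0$, the
map $a\mapsto ae^\eta/(1-a+ae^\eta)$ adds $\eta$ to the logit, is concave, and
is at most $ae^\eta$. Hence, for the same $v$ and $k$,
\begin{equation}\label{e_dom}
 \sum_d\nu_w(d)\,a_{-s}(v,d,k)\le\bar a_k,\qquad\text{and}\qquad
 V(\bar a)\le V(a^w)+8mL\La.
\end{equation}

\emph{Step 3: a chain that climbs.}
Define a Markov chain $(Z_i,Y_i)_{0\le i\le qs}$, with law $P$, as follows.
Let $Z_0=y_q$, and let $Y_0$ have the law of $h(y_q)$ under $\mu_{-s}$. At
each step draw $d$ from $\nu_w$, independently of the past, and put
$Z_{i+1}=Z_i+d$. Then put $Y_{i+1}=Y_i+1$ with probability
$a_{-s}(Z_i,d,Y_i)$, and $Y_{i+1}=Y_i-1$ otherwise. Write $i_l=(q-l)s$, and
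kill the chain at time $i_l$ if $Z_{i_l}\ne y_l$. While the chain is alive,
$|Z_i-y_l|\le2s$ for $i_{l+1}\le i\le i_l$, so it is well defined. By the
choice of $z$, it survives with probability at least $(s+1)^{-L}$.

Condition on any surviving path $Z$. By induction, $Y_i$ has the law of
$h(Z_i)$ under $\mu_{-s}$. So the event
\begin{equation}\label{e_event}
 Y_{i_l}\le U'(y_l)\quad\text{for }1\le l\le q,\qquad\text{and}\qquad
 Y_{qs}\ge k_+
\end{equation}
has conditional probability at least
$e^{-\La}-Le^{-\La'}\ge\frac12e^{-\La}$. Let $\mathcal E$ be the event that
the chain survives and \eqref{e_event} holds. Then
\begin{equation}\label{e_lower}
 P(\mathcal E)\ge\tfrac12e^{-\La}(s+1)^{-L}\ge e^{-CL\La}.
\end{equation}

On \eqref{e_event} we have $Y_0\le k_0$, so $Y$ visits $k_0$. Hence some
vertex $v$ of the path satisfies
$\mu_{-s}(h(v)=k_0)\ge e^{-\La}/(2Ls+2)$. This vertex is within distance $s$
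of some $y_l$ with $l<q$. For $l'\le l$, let $y_{l'}'$ be $y_{l'}$ or a
neighbor of it, with the parity of $k_0$, and take $y_0'\in\{x,x'\}$. Then
$W'\le k_0\le U'$ at these vertices. Applying Corollary~\ref{c_comp}(ii), with
$\La'$, along $v,y_l',\dots,y_0'$ gives $\pi(k_0)\ge e^{-CL\La}$. Together
with \eqref{e_V}, \eqref{e_w} and \eqref{e_dom}, this yields
\begin{equation}\label{e_Vbar}
 V(\bar a)\le CL\La.
\end{equation}

\emph{Step 4: climbing is unlikely.}
Take $\phi$ from Lemma~\ref{l_bd} for $\bar a$, with
$\sqrt\zeta=g/(8Ls)\le1/8$. If the chain is alive at a time
$i_{l+1}\le i<i_l$, then
\[
 E\bigl[\phi(Y_{i+1}\wedge u_l)\bigm|(Z_{i'},Y_{i'})_{i'\le i}\bigr]
 \le(1+\zeta)\,\phi(Y_i\wedge u_l).
\]
For $k_0\le Y_i<u_l$ this follows from \eqref{e_dom}. For $Y_i<k_0$ both values
of $\phi$ equal $1$, and for $Y_i\ge u_l$ it follows from the monotonicity of
$\phi$.

Now kill the chain also at time $i_l$, $1\le l\le q$, if $Y_{i_l}>U'(y_l)$.
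If it is not killed at time $0$, then $\phi(Y_0\wedge u_{q-1})=1$. If it is
not killed at time $i_l$, where $1\le l<q$, then
$Y_{i_l}\wedge u_l=Y_{i_l}\wedge u_{l-1}$. So the displayed inequality can be
iterated over all $qs$ steps, and it gives
$P(\mathcal E)\,\phi(k_+)\le e^{\zeta Ls}$. We have
$(g-1)\log(1+\sqrt\zeta)\ge g\sqrt\zeta/4$ and $\log(1/\zeta)\le C\La$. Thus
Lemma~\ref{l_bd}, \eqref{e_lower} and \eqref{e_Vbar} imply
\[
 \frac{g^2}{64Ls}=\frac{g\sqrt\zeta}4-\zeta Ls\le CL\La.
\]
This contradicts the hypothesis once $C_0>64C$.
\end{proof}

It remains to average over the potential.

\begin{proof}[Proof of Theorem~\ref{t_main}]
Let $C_1$ be a sufficiently large multiple of $C_0$.

We start with \eqref{e_pt}. Put $g=\lfloor t/100\rfloor$,
$s=\lceil C_1\La n^2/t^2\rceil$ and $L=\lfloor n/s\rfloor+1$. We may assume
that $\La n^2/t^3$ is less than a small constant. Then $t$ is large, $s\le g$,
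and $n<Ls\le2n$. The conditions on $s,g,L$ in Lemma~\ref{l_ray} hold with
$3\La$ in place of $\La$. Its conclusion is impossible because $Ls>\diam(R)$.
Hence $G_s^{3\La}(v)<20g$ for every $\om$. By Lemma~\ref{l_quant}(ii), the
event in \eqref{e_pt} forces $G_0^{3\La}(v)-G_s^{3\La}(v)\ge t/2$. This
difference is nonnegative and has mean $4s$, as in the proof of
Lemma~\ref{l_quant}(iii). Markov's inequality gives \eqref{e_pt}.

For \eqref{e_max}, put $\rho=\Theta\La|R|/t^{m+1}$. Again we may assume that
$\rho$ is less than a small constant. By Lemma~\ref{l_quant}(ii) it suffices
to show that the event $A=\{\max_RG_0^{3\La}\ge t-1\}$ has probability at most
$C\rho$. If $A$ is nonempty, then $|R|\ge ct^m$ by Lemma~\ref{l_quant}(i), so
we assume this too. Define
\begin{gather*}
 I=\lceil\log_2(n/t)\rceil+1,\qquad g=\lfloor t/(100I)\rfloor,\qquad
 s_i=4^i\lceil C_1I^3\La\rceil,\\
 \La_i=(3+2i)\La,\qquad t_i=t/2-5ig,\qquad
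 A_i=\bigl\{\max\nolimits_RG_{s_i}^{\La_i}\ge t_i\bigr\}.
\end{gather*}
Since $\rho\ge c\La I^{m+3}/t$ and $\rho$ is small, we have
$g\ge t/(200I)$ and $s_0\le g$. Also $t_i\ge45g$ for $i\le I$.
Lemma~\ref{l_quant}(iii), with $N=1$ and $r=t/4$, gives
\[
 \P(A\setminus A_0)\le Cs_0|R|/t^{m+1}\le C\rho.
\]

Suppose that $A_i$ occurs, where $i\le I$ and $s_i\le g$. Put
$L=\lceil2^it/s_i\rceil$. Then $2^it\le Ls_i\le2^{i+1}t$ and
\[
 C_0L^2s_i\La_{i+1}\le\frac{28C_0t^2}{C_1I^2}\le g^2.
\]
Apply Lemma~\ref{l_ray} at a vertex where $G_{s_i}^{\La_i}\ge t_i$, in any
coordinate plane. The endpoints of the resulting line lie in $R$, so
$2^i\le n/t$. Some coordinate of $z$ has absolute value at least $s_i/2$.
Keeping every $\lceil2g/s_i\rceil$-th point of the line, we obtain at least
$2^it/(3g)$ vertices that are $g$-separated in this coordinate. At each of
them $G_{s_i}^{\La_i+\La}\ge t_i-2g$. If $m\ge3$, apply the lemma again at
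each of these vertices, in a plane that does not involve this coordinate, and
thin the new lines in the same way. With $\theta=\min(m-1,2)$, we have found
at least $N_i=(2^it/(3g))^\theta$ vertices, at mutual distances at least $g$,
where
\begin{equation}\label{e_many}
 G_{s_i}^{\La_{i+1}}\ge t_i-4g=t_{i+1}+g.
\end{equation}

By Lemma~\ref{l_quant}(i), $N_ig^m\le C|R|$. For $m\ge3$ this gives
$4^i\le CI^{m-2}|R|/t^m$. For $m=2$, combined with $2^i\le n/t$, it gives
$4^i\le CIn|R|/t^3$. In both cases $s_{i+1}\le C\rho g\le g$. Also
$i+1\le I$. So the argument can be repeated if $A_{i+1}$ occurs.

It follows that on $A_0$ there is an $i$ with $2^i\le n/t$ such that
$A_0,\dots,A_i$ occur and $A_{i+1}$ does not. For this $i$ we have
$G_{s_i}^{\La_{i+1}}-G_{s_{i+1}}^{\La_{i+1}}\ge g$ at all the vertices in
\eqref{e_many}. By Lemma~\ref{l_quant}(iii),
\[
 \P(A_0)\le\sum_{i:\,2^i\le n/t}\frac{Cs_i|R|}{N_ig^{m+1}}
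 \le\frac{C\La|R|}{t^{m+1}}\,I^{m+4-\theta}
 \sum_{i:\,2^i\le n/t}2^{(2-\theta)i}\le C\rho.
\]
This proves \eqref{e_max}. Finally, take $\La=(m+1)\log|R|$. Then
$e^{-\La}\le t^{-m-1}$, and \eqref{e_ann} follows.
\end{proof}

\section{Sharpness}\label{s_sharp}

Call a potential \emph{admissible} if it is bounded by a constant depending
only on $m$, has mean zero, is invariant in law under all integer shifts, and
is ergodic under $\tau_2$. Such a potential satisfies
\cite[Assumption~4]{Kri21}.

\begin{theorem}\label{t_sharp}
Let $m\ge2$, let $t\ge2$ be even, and let $K\in\{1,\dots,2t+1\}$. There are a
region $R$ with $cKt^m\le|R|\le CKt^m$ and $n\le C|R|^{1/m}$, boundary values
$b$, and an admissible potential such that
\begin{equation}\label{e_sharp}
 \P\Bigl(\mu\bigl(\max_{v\in R}|h(v)-E_\mu h(v)|\ge t\bigr)\ge\tfrac12\Bigr)
 \ge\frac K{2t+1}\ge c\,\frac{|R|}{t^{m+1}}.
\end{equation}
There is also one admissible potential, not depending on $t$ or $K$, for which
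the left side is at least $c|R|/(t^{m+1}\log^2t)$ whenever $t$ is a power of
two and $K\le t$.
\end{theorem}

\begin{proof}
Let $\om^t_\alpha=\beta$ for $\alpha\in t+\frac12+(2t+1)\Z$, and let
$\om^t_\alpha=0$ otherwise. Consider first the ball $B=B(0,2t)$ with boundary
values $0$. Since $\om^t_{-\alpha}=\om^t_\alpha$, the quenched measure is
symmetric under $h\mapsto-h$, and so $E_\mu h=0$. There are at most $2^{|B|}$
height functions with $\max|h|\le t$, and each has weight $1$. On the other
hand, consider the height function that equals $2t-|x|$ for $|x|\ge t$ and
alternates between $t$ and $t+1$ on $B(0,t)$. Its weight is at least
$e^{c\beta|B|}$. For a suitable $\beta=\beta(m)$, therefore,
$\mu(\max|h|>t)\ge\frac12$.

Choose a self-avoiding nearest-neighbor path $x_0,\dots,x_{K-1}$ in the
lattice $(4t+2)\Z^m$, of diameter at most $CtK^{1/m}$. Let $R$ consist of the
balls $B(x_i,2t)$ and the midpoints $(x_i+x_{i+1})/2$. It is connected. Since
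$m\ge2$, its boundary consists of the spheres $\{|x-x_i|=2t\}$ and the
midpoints. Give the $i$-th sphere height $2i$, and the midpoint after it
height $2i+1$. The restrictions of $h$ to the balls are independent under
$\mu$, and $|h-2i|\le2t$ on the $i$-th ball. Hence the event in
\eqref{e_sharp} occurs as soon as, for some $0\le i<K$,
\begin{equation}\label{e_match}
 \om_{\alpha+2i}=\om^t_\alpha\qquad\text{for all }|\alpha|<2t.
\end{equation}
Let $\om$ be a uniformly random shift of the periodic sequence $\om^t$. The
period is odd, so $\om$ is ergodic under $\tau_2$, and \eqref{e_match} holds
for some $i$ with probability $K/(2t+1)$.

For the last assertion, concatenate independent random words. The one-letter
word $0$ has probability proportional to $1$. For $t=2^l$ with $l\ge1$, the
word $(\om^t_\alpha)_{|\alpha|<2t}$ has probability proportional to
$2^{-l}l^{-2}$. The mean length is finite. So the current word and the
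position within it form an irreducible, aperiodic, positive recurrent Markov
chain. Its stationary version defines a mixing potential $\om$. A word of type
$t$ is centered at $2i$ with probability at least $c/(t\log^2t)$. These events
imply \eqref{e_match}, and they are disjoint for $0\le i<K\le t$.

In both constructions, subtracting a constant from $\om$ makes its mean zero
and leaves $\mu$ unchanged.
\end{proof}

\begin{remark}
With $K=2t+1$, the maximal deviation is at least $cn^{m/(m+1)}$ with quenched
probability at least $\frac12$, for almost every $\om$. With $K=1$ and the
fixed potential, $R$ is a ball, and a deviation $n/4$ has annealed probability
at least $c/(n\log^2n)$. This contradicts \eqref{e_old}, with either of the
exponents mentioned in the introduction. The gap is in
\cite[Lemma~13]{Kri21}, which conditions the annealed measure on the heights
along a path and then appeals to shift invariance. That conditioning changes
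the law of $\om$, and the new law need not be shift invariant.
\end{remark}

\section{Independent potentials}\label{s_iid}

When the potential has a regular density, we can also perturb it directly.
The idea goes back to Aizenman and Wehr~\cite{AW90}, and we control the
perturbation in Hellinger distance as in~\cite{Cha19}.

\begin{theorem}\label{t_iid}
Let the $\om_\alpha$ be i.i.d.\ with a density $f$ such that
$\sqrt f\in H^1(\R)$, and assume $\max b-\min b\le n$. For $1\le t\le n$ and
$\La\ge\log|R|$, the left sides of \eqref{e_max} and \eqref{e_pt} are at most
\[
 C\,\frac{\La n^{5/2}|R|}{t^{2m+2}}\qquad\text{and}\qquad
 C\,\frac{\La n^{5/2}}{t^{m+2}}
\]
respectively, where $C$ depends on $m$ and $f$.
\end{theorem}

At $t=\ep n$ both bounds are at most $C_\ep\La/n^{m-1/2}$. For $m\ge4$, the
second shows that the deviation at a given vertex is $o(\sqrt n)$ in
probability.

\begin{proof}
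We may assume $t\ge4$. All heights lie in an interval $J$ of length $2n$. For
$\lambda\in\R$ put $\om^{(\lambda)}_\alpha=\om_\alpha+\lambda(\alpha-\min J)$.
Let $M_\lambda(v)$ be the smallest median of $h(v)$ under
$\mu(\cdot,\om^{(\lambda)})$. Like the other quantiles, $M_\lambda$ lies in
$M(R;b)$.

Let $\lambda>0$, and sample $h$ and $h'$ independently in the potentials $\om$
and $\om^{(\lambda)}$. If $h(v)-h'(v)\ge r>0$, perform the exchange of
Lemma~\ref{l_mono} with $z=0$ and $F=v$. It multiplies the weight of the pair
by $\exp(\lambda m\sum_{x\in Q}D(x))\ge\exp(c\lambda r^{m+1})$. So $h'(v)$
stochastically dominates $h(v)$, and the event $h(v)-h'(v)\ge r$ has
probability at most $\exp(-c\lambda r^{m+1})$. Consequently
$M_\lambda\ge M_0$ and
\[
 \mu\bigl(h(v)\ge M_\lambda(v)+t/8\bigr)\le2\exp(-c\lambda t^{m+1}).
\]
The reflected statements hold for $M_{-\lambda}$. With
$\lambda=C\La/t^{m+1}$, we conclude that
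$G_0^{3\La}\le M_\lambda-M_{-\lambda}+t/4$.

We have $\|\sqrt{f(\cdot+r)}-\sqrt f\|_2\le|r|\,\|(\sqrt f)'\|_2$, and squared
Hellinger distance is subadditive over products. So the laws of
$\om^{(\lambda)}$ and $\om^{(-\lambda)}$, restricted to $J$, are within
$C\lambda n^{3/2}$ in total variation. The median at $v$ is a function of this
restriction with values in an interval of length $n$. Hence
\[
 \E\bigl[M_\lambda(v)-M_{-\lambda}(v)\bigr]\le C\lambda n^{5/2}.
\]
By Lemma~\ref{l_quant}(ii), the event in \eqref{e_pt} forces
$M_\lambda(v)-M_{-\lambda}(v)\ge t/2$. The event in \eqref{e_max} forces this
at some vertex. The difference is nonnegative, changes by at most $2$ across
an edge, and vanishes on $\partial R$, so its sum over $R$ is then at least
$ct^{m+1}$. Markov's inequality gives both bounds.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{l_bd}}\label{app}

Take $k_0=0$, define $\phi$ by the recursion, and put
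$\Delta_k=\phi(k+1)-\phi(k)$. The recursion reads
$a_k\Delta_k=(1-a_k)\Delta_{k-1}+\zeta\phi(k)$, with $\Delta_{-1}=0$. Thus
$\phi$ is nondecreasing and $\Delta_0\phi(0)=\zeta/a_0$. For $1\le k<g$, the
Cauchy--Schwarz inequality gives
\begin{align*}
 \frac{a_k}{1-a_k}\,\Delta_k\phi(k)
 &\ge\bigl(\Delta_{k-1}+\zeta\phi(k-1)\bigr)
     \bigl(\phi(k-1)+\Delta_{k-1}\bigr)\\
 &\ge(1+\sqrt\zeta)^2\,\Delta_{k-1}\phi(k-1).
\end{align*}
Multiplying these inequalities, we find
\[
 \phi(g)^2\ge\Delta_{g-1}\phi(g-1)
 \ge\zeta e^{-V(a)}(1+\sqrt\zeta)^{2(g-1)}.
\]
\hfill\qed

\end{document}
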